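# The power of derandomized knockoffs: optimality and the price of conditioning in case–control models

Claude

*Autonomous unpublished manuscript*

## Abstract

Derandomized knockoffs averages e-values over $M$ runs of the knockoff filter, and is commonly seen as trading power for stability. We study how powerful it can be. Our benchmark is the class of all procedures whose false discovery rate (FDR) guarantee holds conditionally on the response and the non-null features. This class contains knockoffs, conditional randomization tests and their calibrated refinements. In additive logistic case–control models with independent features, under a regularity condition on the likelihood ratios, we prove that derandomized knockoffs with a statistic tuned to the model is asymptotically optimal in this class.

We then consider $p$ Gaussian features with i.i.d. bounded effects of order $p^{-1/2}$. For independent features and positive effects, the number of cases needed to select nearly all features is asymptotic to $Cp/\log\min\{M,p\}$ as $M,p\to\infty$, with an explicit constant $C$. A single run needs at least order $p$ cases, and no conditional procedure improves on $M=p$.

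Conditioning itself turns out to be costly. We construct a procedure with finite-sample FDR control under any response model which, for well-conditioned Gaussian features, succeeds with $n\gg p^{1-1/(2m)}$ cases. The integer $m$ depends on the effect distribution and the target level, which must exceed the null proportion. This rate is optimal outside a countable set of levels. For equal effects, the three sample sizes have orders $p$, $p/\log p$ and $\sqrt p$.

## 1. Introduction

The knockoff filter (Barber and Candès, 2015; Candès et al., 2018) selects features with FDR control, however the response depends on them. Its output depends on a random draw of synthetic features. Ren and Barber (2024) addressed this by writing each run as a vector of e-values, averaging over $M$ runs, and applying the e-BH procedure of Wang and Ramdas (2022).

Their guarantees concern validity. Regarding power, they report a loss for weak signals in simulations, leave the best tuning open, and advise taking $M$ as large as one can afford. Later work has sought to repair the loss (Lee and Ren, 2024). This leaves three questions. Is a loss of power inherent in averaging? What do additional runs buy? How far is the method from the best that any valid procedure can do?

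**Our contributions.** We answer these questions for logistic models in case–control studies. The models are used only to evaluate power. All procedures we construct control the FDR in finite samples under any response model.

First, consider independent features and additive effects, with a regularity condition on the lower tails of the likelihood ratios. With a suitable statistic, the unmodified procedure of Ren and Barber asymptotically matches every *conditionally valid* procedure, at any slightly larger level (Theorem 1 and Corollary 1). This class is defined by its guarantee, so the comparison also covers methods that have not been proposed.

Second, for many weak Gaussian signals we find the sample sizes below (Theorems 2 and 4). The table is for independent features and positive i.i.d. bounded effects of order $p^{-1/2}$. The constant $t_*$ and the integer $m$ are explicit, and the last row excludes a countable set of levels.

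| Procedures | Cases needed to select all but $o(p)$ features |
|---|---|
| One knockoff run, with any sampler and statistic | at least order $p$ |
| Derandomized knockoffs, $M\to\infty$ runs | $\sim t_*^2\,p/\{2\log(M\wedge p)\}$ |
| All conditionally valid procedures | $\sim t_*^2\,p/(2\log p)$ |
| All valid procedures | order $p^{1-1/(2m)}$ |

Averaging therefore improves on every single run by an unbounded factor, and it reaches the limit of conditional inference. That limit is polynomially worse than the true one, which a new deterministic procedure attains. The rates persist for well-conditioned Gaussian features. Appendix A extends the $p/\log(M\wedge p)$ rate and the polynomial improvement to the linear model with ordinary i.i.d. sampling.

### 1.1 Problem setup

Let $X=(X_1,\dots,X_p)$ and $Y\in\{0,1\}$. Feature $j$ is null if $Y\perp X_j\mid X_{-j}$. Write $\mathcal H_0$ and $\mathcal H_1$ for the nulls and non-nulls. The FDR of a selected set $\mathcal S$ is $\mathbb E[|\mathcal S\cap\mathcal H_0|/(|\mathcal S|\vee1)]$.

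In a case–control study, knockoffs can be built from the law $P_X$ of the features among controls (Barber and Candès, 2019). We take $P_X$ as known, with a positive density relative to a product measure, and assume $0<\mathbb P(Y=1\mid X)<1$. The data matrix $\mathbf X$, with columns $\mathbf X_j$, has independent rows: $n$ cases and any number of controls. By Bayes' rule, the density of a case relative to $P_X$ is proportional to the odds of $Y=1$, which depend only on $X_{\mathcal H_1}$. A procedure is *valid* if its FDR is at most $\alpha\in(0,1)$ for every such response model.

Let $\mathbb P_0$ be the law under which all rows are drawn from $P_X$. Under the additive model $\operatorname{logit}\mathbb P(Y=1\mid X)=f_0+\sum_jf_j(X_j)$, the likelihood factorizes:
$$
\frac{d\mathbb P}{d\mathbb P_0}(\mathbf X)\ \propto\ \prod_{j=1}^pL_j(\mathbf X_j),\qquad L_j>0. \tag{1}
$$
We write $L_j$ for $L_j(\mathbf X_j)$. If the features are independent under $P_X$, then (1) also holds when the $f_j$ are drawn independently from priors. In that case $\mathbb P$ averages over the priors and $L_j$ is a Bayes factor. This allows for unknown signal locations and for side information.

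### 1.2 Background: derandomized knockoffs

Let $\mathrm{swap}_j$ exchange $\mathbf X_j$ and $\tilde{\mathbf X}_j$. A sampler draws $\tilde{\mathbf X}$ given $\mathbf X$ so that, under $\mathbb P_0$, every swap preserves the law of $(\mathbf X,\tilde{\mathbf X})$. A knockoff statistic is a vector $W=W(\mathbf X,\tilde{\mathbf X})$ on which $\mathrm{swap}_j$ acts only by changing the sign of $W_j$.

Put $N_\pm(w)=\#\{j:\pm W_j\ge w\}$. Let $T$ be the smallest nonzero $w\in\{|W_j|\}$ with $1+N_-(w)\le\alpha_{\rm kn}N_+(w)$, or $\infty$ if there is none. The e-values of a run are
$$
e_j=\frac{p\,\mathbf 1\{W_j\ge T\}}{1+N_-(T)} .
$$
Let $e_j^{\rm avg}$ be their average over $M$ conditionally independent runs. Derandomized knockoffs returns the largest set $\mathcal S$ such that
$$
e_j^{\rm avg}\ge\frac{p}{\alpha|\mathcal S|}\quad\text{for all }j\in\mathcal S. \tag{2}
$$
This set contains every other set satisfying (2). For $M=1$ and $\alpha_{\rm kn}=\alpha$, it is the output of the knockoff filter (Ren and Barber, 2024, Theorem 1).

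We will use the leave-one-out argument of Barber et al. (2020) in the form
$$
\sum_{j=1}^p e_j\circ\mathrm{swap}_j\le p. \tag{3}
$$
To verify (3), note that a term is nonzero only if $W_j<0$ and the threshold after the swap is at most $|W_j|$. For $w\le|W_j|$, the stopping condition after the swap is $N_-(w)\le\alpha_{\rm kn}\{N_+(w)+1\}$, which does not involve $j$. All nonzero terms therefore share one threshold $T^*$. Each has $W_j\le-T^*$ and equals $p/N_-(T^*)$. The same argument covers the early-stopping threshold of Ren and Barber, since it too depends only on the counts $N_\pm$.

### 1.3 Conditional validity

**Definition 1.** A possibly randomized procedure is *conditionally valid* at level $\alpha$ if, for every $A\subseteq[p]$,
$$
\mathbb E_0\left[\frac{|\mathcal S\cap A|}{|\mathcal S|\vee1}\ \Big|\ \mathbf X_{A^c}\right]\le\alpha\quad\text{almost surely}. \tag{4}
$$

When $\mathcal H_0=A$, the law of $\mathbf X_A$ given $\mathbf X_{A^c}$ is the same as under $\mathbb P_0$. Thus (4) means FDR control given the non-null features and the response, which is fixed by design.

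Derandomized knockoffs is conditionally valid. Swapping $j\in A$ leaves $\mathbf X_{A^c}$ unchanged, so (3) gives $\sum_{j\in A}\mathbb E_0[e_j\mid\mathbf X_{A^c}]\le p$, and (2) then gives (4).

By the tower property, so are procedures that combine conditional randomization p-values or e-values by a rule valid under arbitrary dependence. The same holds for conditional calibration with constant or knockoff budgets (Fithian and Lei, 2022; Luo et al., 2022; Lee and Ren, 2024), and for e-closures of conditional e-values (Xu et al., 2025).

### 1.4 Additional related work

Wang and Janson (2022), Li and Fithian (2021) and Spector and Fithian (2022) study the power and optimal design of a single knockoff run. Chakraborty et al. (2026) study related masking methods. Katsevich and Ramdas (2022) find the most powerful conditionally valid test of one hypothesis, and Definition 1 is a multiple testing analogue of their requirement. Ignatiadis et al. (2024) show that every FDR procedure is an e-BH procedure, which does not determine what knockoff e-values can achieve.

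Several ingredients come from estimation of the null proportion. The infimum of a density is the largest null proportion compatible with it (Genovese and Wasserman, 2004), and Lemma 1 is a finite-sample, multivariate form of that observation. Our knockoff statistics reproduce the estimator of Storey (2002) through averaging. Asymmetric control regions also appear in Chao and Fithian (2021).

In Gaussian sequence models, signals can be counted before they can be located (Cai and Jin, 2010; Carpentier and Verzelen, 2019; Brennan et al., 2020). Section 5 uses unbiased moment estimates, as in Tian et al. (2017), and the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). Checking dependence through squared inner products is related to Canonne et al. (2021). What Section 5 adds is validity without a response model, and the separation from all conditional procedures.

## 2. Two limits on power

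The first limit applies to every conditionally valid procedure. We approximate the true law by a mixture of laws under which a random set of features is null.

**Lemma 1.** *Suppose (1) holds, with any $P_X$. Fix $a_1,\dots,a_p>0$ and put $\ell_j=\min\{1,a_j/L_j\}$. Every conditionally valid procedure satisfies*
$$
\mathbb E\left[\frac{\sum_{j\in\mathcal S}\ell_j}{|\mathcal S|\vee1}\right]\le\alpha\,\mathbb E[\Xi],\qquad \Xi=\prod_{j=1}^p\max\{1,a_j/L_j\}.
$$

*Proof.* Write $q=C\prod_jL_j$ for the density in (1), and define
$$
q_A=C\prod_{j\in A}a_j\prod_{j\notin A}(L_j-a_j)_+ .
$$
This is a nonnegative function of $\mathbf X_{A^c}$, so (4) gives
$$
\mathbb E_0\left[q_A\frac{|\mathcal S\cap A|}{|\mathcal S|\vee1}\right]\le\alpha\,\mathbb E_0[q_A].
$$
Since $a_j+(L_j-a_j)_+=L_j\vee a_j$, we have $\sum_Aq_A=q\,\Xi$ and $\sum_{A\ni j}q_A=q\,\Xi\,\ell_j$. Sum over $A$ and use $\Xi\ge1$ on the left. ∎

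For derandomized knockoffs, $a_j$ can be replaced by the smallest likelihood ratio that the knockoffs actually visit.

**Lemma 2.** *Suppose (1) holds. For any samplers, statistics and levels $\alpha_{\rm kn}$, which may differ between runs, derandomized knockoffs satisfies*
$$
\mathbb E\left[\frac1{|\mathcal S|\vee1}\sum_{j\in\mathcal S}\ \min_{i\le M}\frac{L_j(\tilde{\mathbf X}^{(i)}_j)}{L_j(\mathbf X_j)}\right]\le\alpha .
$$

*Proof.* Swap invariance under $\mathbb P_0$ gives, for any $h(\mathbf X,\tilde{\mathbf X})\ge0$,
$$
\mathbb E[h\circ\mathrm{swap}_j]=\mathbb E\big[h\,L_j(\tilde{\mathbf X}_j)/L_j(\mathbf X_j)\big]. \tag{5}
$$
By (3), each run therefore satisfies $\sum_j\mathbb E[e_jL_j(\tilde{\mathbf X}_j)/L_j(\mathbf X_j)]\le p$. Replace each ratio by its minimum over runs, average over runs, and apply (2). ∎

**Remark 1.** Lemma 2 is a variant of the robustness theorem of Ren and Barber (2024, Theorem A.2), read as a bound on power. That theorem also contains a maximum over runs, which might look like an artifact of its proof. Theorem 2 shows that this extremum gives the exact dependence of the sample size on $M$.

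## 3. Optimality of derandomized knockoffs

### 3.1 Averaging rare wins

A good statistic for one run makes each signal beat its knockoff often. Averaging permits a different design. We compare a feature with its knockoff only when the comparison is unusually informative, and declare a tie otherwise. Each run selects few features, but it also has few losses, so its e-values are large.

In the next lemma, limits are taken along a sequence of problems.

**Lemma 3.** *Let $W\in\{-1,0,1\}^p$ be a knockoff statistic, and put $N_\pm=N_\pm(1)$. Let $k>0$ and $\nu\in(0,1]$ satisfy $(M\wedge k)\nu\to\infty$. Suppose a set $\mathcal D$ determined by the data satisfies $\mathbb E|\mathcal D|\le k$ and $|\mathcal D|=(1+o_P(1))k$, and that for a constant $\gamma\in[0,\alpha)$,*
$$
\mathbb P(W_j=1\mid\text{data})\le\nu\mathbf 1\{j\in\mathcal D\},\qquad N_+\ge(1-o_P(1))k\nu,\qquad N_-\le(\gamma+o_P(1))k\nu .
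$$
*Then, for any $\alpha_{\rm kn}\in[\alpha,1)$, derandomized knockoffs satisfies $\mathcal S\subseteq\mathcal D$ and $|\mathcal D\setminus\mathcal S|=o_P(k)$.*

*Proof.* The e-values vanish outside $\mathcal D$, so $\mathcal S\subseteq\mathcal D$. Choose $\varepsilon\in(0,1)$ with $\gamma':=\alpha(1-\varepsilon)^2>\gamma$. Call a run *good* if $N_+\ge(1-\varepsilon)k\nu$ and $1+N_-\le\gamma'k\nu$. A run is good with probability tending to one. A good run has $T=1$ and $e_j\ge p\mathbf 1\{W_j=1\}/(\gamma'k\nu)$.

Let $\hat\Pi_j$ be the fraction of runs that are good and have $W_j=1$. Its conditional mean $\Pi_j$ is at most $\nu\mathbf 1\{j\in\mathcal D\}$, and
$$
\mathbb E\sum_{j\in\mathcal D}(\nu-\Pi_j)\le k\nu-\mathbb E[N_+\mathbf 1\{\text{good}\}]=o(k\nu),\qquad
\mathbb E\sum_{j\in\mathcal D}|\hat\Pi_j-\Pi_j|\le k\sqrt{\nu/M}=o(k\nu).
$$
By Markov's inequality, $\mathcal D'=\{j\in\mathcal D:\hat\Pi_j\ge(1-\varepsilon)\nu\}$ omits only $o_P(k)$ elements of $\mathcal D$. With probability tending to one, $|\mathcal D'|\ge(1-\varepsilon)k$. On that event, every $j\in\mathcal D'$ has
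$$
e_j^{\rm avg}\ge\frac{p(1-\varepsilon)}{\gamma'k}\ge\frac p{\alpha|\mathcal D'|}.
$$
So $\mathcal D'$ satisfies (2), and $\mathcal D'\subseteq\mathcal S$. ∎

### 3.2 The optimality theorem

Suppose the features are independent under $P_X$, with atomless laws. Normalize (1) so that $\mathbb E_0L_j=1$. For $a=(a_1,\dots,a_p)$ and $0<k\le p$, define
$$
F_a(k)=\frac1k\min\Big\{\sum_j\mathbb E[\ell_j\mathbf 1\{\mathbf X_j\in D_j\}]\ :\ \sum_j\mathbb P(\mathbf X_j\in D_j)=k\Big\},
$$
where the minimum is over measurable sets $D_j$. If feature $j$ were null with prior probability $a_j$, then $\ell_j$ would be its posterior null probability. Thus $F_a(k)$ is the smallest Bayesian error rate at which $k$ discoveries can be expected.

**Theorem 1.** *Suppose (1) holds and the features are independent and atomless under $P_X$.*

*(a) Every conditionally valid procedure satisfies*
$$
F_a(k)\,\mathbb P(|\mathcal S|\ge k)\le\alpha\exp\Big\{\sum_j\mathbb E_0(a_j-L_j)_+\Big\}+k^{-1/2}.
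$$

*(b) Suppose $(M\wedge k)\min_j\mathbb P_0(L_j\le a_j)\to\infty$ and $\limsup F_a(k)<\alpha$. Draw $\tilde{\mathbf X}\sim\mathbb P_0$ independently of $\mathbf X$. There is a statistic, depending on the functions $L_j$, with which derandomized knockoffs makes $(1+o_P(1))k$ discoveries for any $\alpha_{\rm kn}\in[\alpha,1)$.*

*Proof.* Since the laws are atomless, there are variables $R_j=R_j(\mathbf X_j)$, uniform under $\mathbb P_0$, such that $L_j$ is a nondecreasing function of $R_j$. Choose $c\in[0,1]$ and sets $D_j$ of the form $\{R_j>r_j\}$ such that, up to null sets,
$$
\{\ell_j<c\}\subseteq D_j\subseteq\{\ell_j\le c\},\qquad\sum_j\mathbb P(D_j)=k .
$$
By the Neyman–Pearson argument these sets attain the minimum. Moreover $F_a(k)=c-\mathbb E[V]/k$, where $V=\sum_j(c-\ell_j)_+$.

(a) We always have $\sum_{j\in\mathcal S}\ell_j\ge c|\mathcal S|-V$. When $|\mathcal S|\ge k$, the average of $\ell_j$ over $\mathcal S$ is therefore at least $F_a(k)-|V-\mathbb EV|/k$. By independence,
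$$
\operatorname{Var}V\le\sum_j\mathbb P(\ell_j<c)\le k,\qquad\mathbb E\,\Xi=\prod_j\{1+\mathbb E_0(a_j-L_j)_+\}.
$$
Lemma 1 gives the claim.

(b) Put $\nu=\min\{\min_j\mathbb P_0(L_j\le a_j),(M\wedge k)^{-1/2}\}$, so that $\nu\to0$ and $(M\wedge k)\nu\to\infty$. Define $C_j=\{R_j\le\nu\}$, $D_j'=D_j\setminus C_j$, and
$$
W_j=\mathbf 1\{\mathbf X_j\in D_j',\ \tilde{\mathbf X}_j\in C_j\}-\mathbf 1\{\tilde{\mathbf X}_j\in D_j',\ \mathbf X_j\in C_j\}.
$$
The ratio $\mathbb P(C_j)/\nu$ is the average of the lowest values of $L_j$. It is thus at most $\min\{1,a_j,L_j(x)\}$ for almost every $x\notin C_j$.

Either $D_j$ misses $C_j$, or it contains $C_j^c$. In both cases $\mathbb P(D_j')\ge(1-\nu)\mathbb P(D_j)$. Hence $\mathcal D=\{j:\mathbf X_j\in D_j'\}$ has expected size between $(1-\nu)k$ and $k$. Also $\mathbb P(W_j=1\mid\mathbf X)=\nu\mathbf 1\{j\in\mathcal D\}$, and
$$
\mathbb EN_-=\sum_j\mathbb P(C_j)\,\mathbb P_0(D_j')\le\nu\sum_j\mathbb E_0[(a_j\wedge L_j)\mathbf 1_{D_j}]=k\nu F_a(k).
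$$
Each of $|\mathcal D|$, $N_+$ and $N_-$ is a sum of independent indicators. Chebyshev's inequality verifies the conditions of Lemma 3. ∎

The two parts match when the likelihood ratios have a well-defined lower edge. Call $a$ a *floor at scale $k$* if, for every $\varepsilon\in(0,1)$,
$$
\sum_j\mathbb E_0\{(1-\varepsilon)a_j-L_j\}_+\to0,\qquad k\min_j\mathbb P_0\{L_j\le(1+\varepsilon)a_j\}\to\infty .
$$

**Corollary 1.** *In the setting of Theorem 1, suppose there is a floor at scale $k$. Suppose some conditionally valid procedure at level $\alpha$ makes at least $k$ discoveries with probability tending to one. Then, at any fixed level $\alpha'\in(\alpha,1)$, derandomized knockoffs with a suitable statistic and $M\ge k$ runs makes $(1+o_P(1))k$ discoveries.*

*Proof.* We have $F_{(1-\varepsilon)a}\ge(1-\varepsilon)F_a$ and $F_{(1+\varepsilon)a}\le(1+\varepsilon)F_a$. Part (a), applied to $(1-\varepsilon)a$, gives $\limsup F_a(k)\le\alpha$. Apply part (b) to $(1+\varepsilon)a$ with $\varepsilon$ small. ∎

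A floor exists for every $k\to\infty$ in two standard regimes:

- If the $L_j$ have finitely many fixed laws, arising from priors with positive null probability, take $a_j=\operatorname{ess\,inf}L_j$.
- If the prior null probabilities tend uniformly to one, take $a_j=1$. Here $L_j\ge1-o(1)$, and the second condition follows from Markov's inequality.

**Remark 2 (Choice of parameters).** Ren and Barber recommend $\alpha_{\rm kn}=\alpha/2$, because their runs spend evidence on different false discoveries. With the statistic above, all runs spend it on the same set $\mathcal D$, and $\alpha_{\rm kn}=\alpha$ is asymptotically optimal. The output is also stable: it differs from a function of the data by only $o_P(k)$ features.

## 4. Weak signals: the value of additional runs

Let $P_X=N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and put $\Omega=\Sigma^{-1}$. Consider the model
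$$
\operatorname{logit}\mathbb P(Y=1\mid X)=\beta_0+\beta^\top X,\qquad\beta_j=\theta_j\sqrt{\Omega_{jj}/p},\qquad\theta_j\overset{\rm iid}\sim G, \tag{6}
$$
where $G$ is supported on $[-B,B]$. The total signal is bounded, as for a polygenic trait. We fix $G,K,\alpha$ and let $p\to\infty$.

Define the *yield* of a procedure as $\mathbb E|\mathcal S|/p$. When $G(\{0\})=0$ it equals the power. Yield $\alpha$ is trivial, since selecting everything with probability $\alpha$ is conditionally valid.

Given $\beta$, a case has law $N(\Sigma\beta,\Sigma)$. The sum of the case rows, divided by $\sqrt n$, is a sufficient statistic $Z\sim N(\sqrt n\,\Sigma\beta,\Sigma)$. Define $\tilde Z$ from $\tilde{\mathbf X}$ in the same way. Put
$$
z=\sqrt{n/p},\qquad\Lambda(t)=\inf_{s\in\mathbb R,\ |s|\le t}\int e^{s\theta}\,dG(\theta),\quad t\in[0,\infty].
$$
Finally, let $\underline\Lambda(t)=\Lambda(t)$ when $\Sigma=I$, and $\underline\Lambda(t)=e^{-BKt}$ for general $\Sigma$.

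**Theorem 2.** *In model (6), let $n=o(p)$ and $H=M\wedge p$, and suppose $z\sqrt{2\log H}\to t\in[0,\infty]$.*

*(a) If $\Lambda(t/K)<\alpha$, then derandomized knockoffs with a suitable Gaussian sampler and statistic has yield tending to one, for any $\alpha_{\rm kn}\in[\alpha,1)$.*

*(b) For any samplers, statistics and levels $\alpha_{\rm kn}$, derandomized knockoffs satisfies $\underline\Lambda(t)\cdot\limsup\mathrm{yield}\le\alpha$.*

*(c) With $H=p$, the bound in (b) holds for every conditionally valid procedure.*

The proof is in Appendix B.1. For $\Sigma=I$ we take $K=1$, and the bounds match. Suppose $\Lambda(\infty)<\alpha$, as holds whenever the effects are positive. Then $\Lambda(t_*)=\alpha$ has a unique solution, and as $M\to\infty$ the threshold is
$$
n\sim\frac{t_*^2\,p}{2\log(M\wedge p)} .
$$
For $G=\delta_1$ we have $t_*=\log(1/\alpha)$.

If $M$ is bounded then $t=0$, so no statistic beats the trivial yield while $n=o(p)$. If $\Sigma=I$ and $G$ has mean zero then $\Lambda\equiv1$, and the same is true of every conditionally valid procedure.

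**Remark 3 (A statistic that does not depend on $G$).** For $\Sigma=I$ and nonnegative effects, use independent knockoffs and
$$
W_j=\mathbf 1\{\tilde Z_j\le-c\}-\mathbf 1\{Z_j\le-c\},\qquad\Phi(-c)=\nu=(\log H)/H .
$$
Then $\mathbb P(Z_j\le-c)\le\nu\Lambda(zc)$ and $zc\to t$. If $\Lambda(t)<\alpha$, Lemma 3 applies with $\mathcal D=[p]$.

One run detects that the real features are missing from the far left tail, but selects only a tiny random subset of them. Averaging spreads this evidence over all features. More runs allow the cutoff to move farther into the tail, until it passes the range of the data at $M\approx p$.

## 5. Beyond conditional validity

Conditional validity allows the non-null columns to be arbitrary. It ignores that their entries also come from i.i.d. rows. We now use this information.

### 5.1 The procedure

Let $U_1,\dots,U_n\in[-1,1]^p$ be i.i.d. score vectors whose means $\eta_j=\mathbb EU_{1j}$ vanish for null $j$. For any $P_X$ and any $|h_j|\le1$, we may evaluate
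$$
\tfrac12\{h_j(X)-\mathbb E_{P_X}[h_j(X)\mid X_{-j}]\}
$$
on the cases. For Gaussian $P_X$ we use $\operatorname{sign}\{(\Omega X)_j\}$. In both examples, null scores have mean zero under any response model.

Every polynomial $c$ with $c(0)=1$ satisfies
$$
\frac{|\mathcal H_0|}p\le\frac1p\sum_jc(\eta_j)^2. \tag{7}
$$
The right side is linear in the moments $\mu_r=p^{-1}\sum_j\eta_j^r$, which can be estimated long before any single $\eta_j$. The difficulty is that the scores may be arbitrarily dependent across features. We handle this with one further estimate.

**Algorithm 1 (Selection by a moment bound).** *Input:* the scores, a level $\alpha$, and an integer $m\ge1$ with $n\ge2m$. Put $d=2m$ and $n_0=\lfloor n/d\rfloor$.

1. Set $\hat\mu_0=1$ and compute, for $r=1,\dots,d$,
$$
\hat\mu_r=\binom nr^{-1}\sum_{i_1<\dots<i_r}\frac1p\sum_jU_{i_1j}\cdots U_{i_rj},\qquad
\hat f^2=\binom n2^{-1}\sum_{i<i'}\frac{\langle U_i,U_{i'}\rangle^2}{p^2}.
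$$
2. Compute
$$
\hat\tau=d\sqrt{\frac2{\alpha n_0}}\ \max\Big\{2\hat f,\frac{12}{\alpha n_0}\Big\}^{1/d},\qquad\hat\sigma=\max\{2(\hat\mu_d)_+^{1/d},\,5\hat\tau\}.
$$
3. Compute
$$
\hat\lambda=\inf_{c_0=1,\ c_1,\dots,c_m\in\mathbb R}\Big\{\sum_{r,r'=0}^mc_rc_{r'}\hat\mu_{r+r'}+\frac{\hat\tau}{\hat\sigma}\Big(\sum_{r=0}^m|c_r|\hat\sigma^r\Big)^2\Big\}.
$$

*Output:* all $p$ features if $\hat\lambda\le\alpha$, and none otherwise.

The algorithm uses no randomization. It can equally be applied to a list of features chosen from independent data.

**Theorem 3.** *For any i.i.d. score vectors in $[-1,1]^p$ whose null coordinates have mean zero,*
$$
\mathbb P(|\mathcal H_0|/p\le\hat\lambda)\ge1-\alpha,
$$
*and Algorithm 1 has FDR at most $\alpha$.*

*Proof.* Let $A=\mathbb E[U_1U_1^\top]$ and $\Gamma=\operatorname{Cov}(U_1)$. Define
$$
f=\|A\|_F/p,\qquad\tau=f^{1/d}/\sqrt{n_0},\qquad\sigma=\mu_d^{1/d},\qquad C_0=d\sqrt{2/\alpha}.
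$$
Take $d$ disjoint folds of $n_0$ rows each. Each statistic in step 1 is the average, over permutations of the rows, of a version that takes its $l$-th index from the $l$-th fold. Averaging cannot increase variance, so it suffices to bound the variances of these versions.

*Step 1: dependence.* The kernel $\langle u,u'\rangle^2/p^2$ lies in $[0,1]$ and has mean $f^2$. Its conditional mean $u^\top Au/p^2$ lies in $[0,f]$. The two-sample Hoeffding decomposition gives
$$
\operatorname{Var}(\hat f^2)\le2f^3/n_0+f^2/n_0^2 .
$$
If $f>12/(\alpha n_0)$, Chebyshev's inequality gives $\mathbb P(2\hat f<f)\le16/(3fn_0)\le\alpha/2$. In all cases, therefore, $C_0\tau\le\hat\tau$ with probability at least $1-\alpha/2$.

*Step 2: moments.* The estimate $\hat\mu_r$ is unbiased, and independence of the folds gives
$$
\operatorname{Var}(\hat\mu_r)\le\frac1{p^2}\sum_{j,j'}\big\{(\eta_j\eta_{j'}+\Gamma_{jj'}/n_0)^r-(\eta_j\eta_{j'})^r\big\}.
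$$
Under the uniform measure on pairs $(j,j')$, the $L^d$ norm of $\eta_j\eta_{j'}$ is $\sigma^2$. That of $\Gamma_{jj'}/n_0$ is at most $\tau^2$, because $|\Gamma_{jj'}|\le1$ and $0\preceq\Gamma\preceq A$. Expanding and applying Hölder's inequality yields, for $1\le r\le d$,
$$
\operatorname{Var}(\hat\mu_r)\le(\sigma^2+\tau^2)^r-\sigma^{2r}\le d\,\tau^2(\sigma+\tau)^{2r-2}. \tag{8}
$$
By Chebyshev's inequality and a union bound, with probability at least $1-\alpha/2$,
$$
|\hat\mu_r-\mu_r|\le C_0\tau(\sigma+\tau)^{r-1}\quad\text{for }1\le r\le d. \tag{9}
$$

*Step 3: scale.* On the events of Steps 1 and 2, we claim that $\sigma+\tau\le\hat\sigma$. If $\sigma\le4C_0\tau$, then $\sigma+\tau\le5\hat\tau$. Otherwise $(\sigma+\tau)^d\le e^{1/4}\sigma^d$, and (9) gives $\hat\mu_d\ge\sigma^d/2$. Then $(\sigma+\tau)^d\le2e^{1/4}\hat\mu_d\le2^d\hat\mu_d$, which proves the claim.

Hence $|\hat\mu_r-\mu_r|\le(\hat\tau/\hat\sigma)\hat\sigma^r$ for all $r\le d$. The objective defining $\hat\lambda$ then dominates the right side of (7), simultaneously for all $c$. This proves the confidence bound.

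Finally, if $|\mathcal H_0|/p\le\alpha$, the false discovery proportion is always at most $\alpha$. Otherwise the output is nonempty with probability at most $\alpha$. ∎

### 5.2 The optimal sample size

Define the Christoffel function of $G$ at zero (Akhiezer, 1965):
$$
\lambda_m=\min\Big\{\int c(\theta)^2\,dG(\theta):\ \deg c\le m,\ c(0)=1\Big\}.
$$
We have $\lambda_0=1$, and $\lambda_m\downarrow G(\{0\})$ because $G$ has bounded support. So if $G(\{0\})<\alpha$ and $\alpha$ is not one of the $\lambda_m$, there is a unique $m\ge1$ with
$$
\lambda_m<\alpha<\lambda_{m-1}. \tag{10}
$$

**Theorem 4.** *Assume model (6) and condition (10).*

*(a) If $n/p^{1-1/(2m)}\to\infty$, then Algorithm 1 with this $m$ and scores $\operatorname{sign}\{(\Omega X)_j\}$ has yield tending to one.*

*(b) If $n/p^{1-1/(2m)}\to0$, then every valid procedure has $\limsup\mathrm{yield}\le\alpha/\lambda_{m-1}<1$. This holds even if FDR control is required only under linear logistic models.*

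The proof is in Appendix B.2. Algorithm 1 depends on $G$ only through $m$.

Since $\lambda_1=\operatorname{Var}(\theta)/\mathbb E[\theta^2]$, the rate is $\sqrt p$ when the effects are nearly equal. For $G$ uniform on $[0,1]$, the Legendre polynomials give $\lambda_m=(m+1)^{-2}$, so the rate at $\alpha=0.1$ is $p^{5/6}$.

Whenever $p^{1-1/(2m)}\ll n\ll p/\log p$, Algorithm 1 has yield tending to one. In the same range, Theorem 2(c) shows that no conditionally valid procedure asymptotically beats the trivial yield $\alpha$.

**Remark 4 (An unknown list).** Suppose there are $J\le\exp(p^{1/3})$ blocks of $p$ independent standard Gaussian features. One unknown block follows (6), the others are null, and yield refers to the active block.

The lower bounds persist. Adding null features to $\mathcal S$ can only increase the false discovery proportion. It also can only increase the averages in Lemmas 1 and 2, once their terms are truncated at one.

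The upper bounds persist if we first spend $n_1=\lceil n/\log p\rceil$ cases on locating the block. Across null blocks, both $\sum_jZ_j$ and $\sum_j(Z_j^2-1)$ are uniformly $O_P(p^{2/3})$. If $\mathbb E\theta\ne0$, the first sum has order $\sqrt{n_1p}\gg p^{2/3}$ on the active block. If $\mathbb E\theta=0$, only Theorem 4(a) applies and $m\ge2$. The second sum then has order $n_1\gg p^{2/3}$ there.

## 6. Discussion

In the models studied here, averaging e-values enlarges what knockoffs can discover. For independent features it asymptotically exhausts conditional inference, under the conditions of Corollary 1 or Theorem 2. To go further one must give up conditioning on the non-null features, and Algorithm 1 shows that this need not cost finite-sample validity.

The results have limitations. The optimal statistics generally depend on the model, so Theorem 1 does not say that averaging a given Lasso statistic is lossless. The separations concern dense weak signals, where a list is certified although its members have little individual evidence. They are also asymptotic: the constants in Algorithm 1 are conservative, and we report no numerical experiments.

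Two questions remain open. One is the sharp constant in Theorem 2 for correlated features. The other is the limit of conditional inference when the likelihood does not factorize.

## Appendix A. Extension to the linear model

Here $(X_i,Y_i)$ are i.i.d., with $X_i\sim N(0,\Sigma)$ and $Y_i\mid X_i\sim N(\beta^\top X_i,1)$. The matrix $\Sigma$ and the coefficients $\beta$ are as in Section 4. Knockoffs are drawn without looking at $\mathbf Y$, while statistics may use it.

**Theorem A.1.** *There is a constant $C$, depending only on $B$ and $K$, such that the following hold. In (a) and (b), assume $\log p\ll n=o(p)$ and define $t$ as in Theorem 2.*

*(a) If $\Lambda(t/C)<\alpha$, some derandomized knockoffs procedure with $M$ runs has yield tending to one.*

*(b) Every derandomized knockoffs procedure with $M$ runs has $\limsup\mathrm{yield}\le\alpha e^{Ct}$.*

*(c) Algorithm 1 with scores $\operatorname{sign}(Y)\operatorname{sign}\{(\Omega X)_j\}$ controls the FDR for any law of $Y\mid X$. In the linear model its yield tends to one if $\lambda_m<\alpha$ and $n/p^{1-1/(2m)}\to\infty$.*

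The proof is in Appendix B.3. We do not claim the lower bounds of Theorems 2(c) and 4(b) in this model.

## Appendix B. Proofs

We use two Gaussian inequalities. Let $\xi\sim N(0,\Psi)$, where $\Psi$ is a correlation matrix with $\Psi\preceq\rho I$. Then
$$
\operatorname{Var}\Big(\sum_jg_j(\xi_j)\Big)\le\rho\sum_j\operatorname{Var}g_j(\xi_j), \tag{B.1}
$$
and, for nonnegative $g_j$,
$$
\mathbb E\prod_jg_j(\xi_j)\le\prod_j\{\mathbb E\,g_j(\xi_j)^\rho\}^{1/\rho}. \tag{B.2}
$$
Inequality (B.1) follows from the Hermite expansion, since by Schur's product theorem every positive integer entrywise power of $\Psi$ is at most $\rho I$. Inequality (B.2) is Theorem 1 of Chen et al. (2015).

We also use that a covariance matrix with eigenvalues in $[u,v]$ has a correlation matrix with eigenvalues in $[u/v,v/u]$.

### B.1 Proof of Theorem 2

**Part (a).** The hypothesis forces $t>0$, so $H\to\infty$. Choose $s$ with $|s|<t/K$ and $\gamma:=\int e^{s\theta}dG<\alpha$. Use Gaussian knockoffs with joint covariance
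$$
\bar\Sigma=\begin{pmatrix}\Sigma&\Sigma-K^{-1}I\\\Sigma-K^{-1}I&\Sigma\end{pmatrix},
$$
whose eigenvalues lie in $[1/K,2K]$. Let $(V,\tilde V)$ be the vector $\bar\Sigma^{-1}(Z,\tilde Z)$, with coordinates $j$ and $p+j$ divided by $\{(\bar\Sigma^{-1})_{jj}\}^{1/2}$. Swaps commute with $\bar\Sigma$, so $\mathrm{swap}_j$ exchanges $V_j$ and $\tilde V_j$ and changes no other coordinate.

Given $\beta$, the vector $\bar\Sigma^{-1}(Z,\tilde Z)$ has law $N((\sqrt n\beta,0),\bar\Sigma^{-1})$. Hence
$$
V_j\sim N(z\kappa_j\theta_j,1),\qquad\tilde V_j\sim N(0,1),\qquad\kappa_j=\{\Omega_{jj}/(\bar\Sigma^{-1})_{jj}\}^{1/2}\in[1/K,1].
$$
Their correlation matrix has eigenvalues in $[1/(2K^2),2K^2]$. The vector $\tilde V$ is uncorrelated with $Z$, and the law of $\tilde Z$ given $\mathbf X$ depends only on $Z$. So $\tilde V$ is independent of $\mathbf X$.

Put $c_j=s/(z\kappa_j)$. For some fixed $\varepsilon\in(0,1)$ and all large $p$, we have $|c_j|\le(1-\varepsilon)\sqrt{2\log H}$. Let $\nu=H^{-(1-\varepsilon)}$, and let $C_j$ be the interval centred at $c_j$ with standard normal probability $\nu$. The normal density within distance one of $c_j$ is at least $H^{-(1-\varepsilon)^2-o(1)}\gg\nu$. Thus the lengths of the $C_j$ tend uniformly to zero. Define
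$$
W_j=\mathbf 1\{\tilde V_j\in C_j\}-\mathbf 1\{V_j\in C_j\}.
$$
Then $\mathbb P(W_j=1\mid\mathbf X)\le\nu$. Uniformly in $j$ and $\beta$,
$$
\mathbb P(V_j\in C_j\mid\beta)=\nu\{e^{s\theta_j}+o(1)\},\qquad\mathbb P(V_j\in C_j,\tilde V_j\in C_j\mid\beta)=o(\nu).
$$
The first identity comes from the Gaussian likelihood ratio on $C_j$. The second holds because $V_j$ has a bounded conditional density given $\tilde V_j$.

Since $H\nu\to\infty$, (B.1) and the law of large numbers give $N_+=(1+o_P(1))p\nu$ and $N_-\le(\gamma+o_P(1))p\nu$. Apply Lemma 3 with $\mathcal D=[p]$ and $k=p$.

**Parts (b) and (c).** We may assume $\underline\Lambda(t)>0$. Put $c=\sqrt{2\log H}+z^{-1/2}$. Then $zc\to t$, and $\Phi(-c+1)=o(1/H)$. We first find a factorization (1) and numbers $a\le1$ with $a\to\underline\Lambda(t)$ such that, uniformly in $j$:

- (i) $L_j\to1$ in probability;
- (ii) $\mathbb E[L_j^{-1}\mathbf 1\{L_j<a\}]=o(1/H)$;
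- (iii) if $H=p$, then $\mathbb E\prod_j\max\{1,a/L_j\}\to1$.

For $\Sigma=I$, take
$$
L_j=\int e^{z\theta Z_j-z^2\theta^2/2}\,dG(\theta),\qquad a=e^{-z^2B^2/2}\Lambda(zc).
$$
Property (i) holds because $z\to0$. Since $L_j\ge a$ when $|Z_j|\le c$, the expectation in (ii) equals $\mathbb P_0(L_j<a)\le2\Phi(-c)$. Independence then gives (iii).

For general $\Sigma$, condition on $\beta$; all bounds below are uniform in $\beta$. Let $\xi_j$ be $Z_j$ standardized under this conditional law. Then (1) holds with $L_j=e^{\zeta_j\xi_j}$, where
$$
|\zeta_j|=z|\theta_j|(\Sigma_{jj}\Omega_{jj})^{1/2}\le\zeta:=BKz .
$$
Take $a=e^{-\zeta c}$. Property (i) is immediate, and $L_j<a$ implies $|\xi_j|>c$. For fixed $\rho\ge1$,
$$
\mathbb E[e^{\rho\zeta|\xi_j|}\mathbf 1\{|\xi_j|>c\}]=2e^{\rho^2\zeta^2/2}\Phi(-c+\rho\zeta)=o(1/H).
$$
Taking $\rho=1$ gives (ii). Taking $\rho=K^2$ and using (B.2) gives (iii).

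For (c), Lemma 1, property (iii) and $|\mathcal S|\le p$ give
$$
\frac1p\,\mathbb E\sum_{j\in\mathcal S}\min\{1,a/L_j\}\le\alpha+o(1).
$$
By (i), the left side is $a\,\mathbb E|\mathcal S|/p+o(1)$.

For (b), subsequences with $M\ge p$ are covered by (c), so let $H=M$. By (5) and (ii), each run satisfies
$$
\mathbb P\{L_j(\tilde{\mathbf X}_j)<a,\ L_j(\mathbf X_j)\le2\}\le2\,\mathbb E[L_j^{-1}\mathbf 1\{L_j<a\}]=o(1/M).
$$
Fix $\varepsilon\in(0,1)$. By (i) and a union bound over runs, the minimum in Lemma 2 is at least $a/(1+\varepsilon)$ with probability $1-o(1)$, uniformly in $j$. Lemma 2 then gives
$$
\frac a{1+\varepsilon}\Big\{\frac{\mathbb E|\mathcal S|}p-o(1)\Big\}\le\alpha .
$$
Let $p\to\infty$ and then $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 4

**Part (a).** Condition on $\beta$, and use the notation of the proof of Theorem 3. For a case, $\Omega X\sim N(\beta,\Omega)$. Hence
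$$
\eta_j=2\Phi(\theta_j/\sqrt p)-1=b\theta_j\{1+O(1/p)\},\qquad b=\sqrt{2/(\pi p)} .
$$
By (B.1), $\Gamma\preceq K^2I$. Thus $\|A\|_F\le K^2\sqrt p+\|\eta\|^2$, and $f=O(p^{-1/2})$.

We have $\mathbb E\hat f^2=f^2$ and $n\gg p^{1-1/d}\ge\sqrt p$. It follows that $\tau=o(b)$ and $\hat\tau=o_P(b)$. By (8) and the law of large numbers for the $\theta_j$,
$$
\hat\mu_r/b^r\to\int\theta^r\,dG\quad\text{in probability, for }r\le d .
$$
In particular, $\hat\sigma/b$ converges to a positive constant, since $G\ne\delta_0$.

Let $\sum_rc_r^*\theta^r$ attain $\lambda_m$, and insert $c_r=c_r^*/b^r$ into the objective. Its first term tends to $\lambda_m$ and its second to zero. So $\hat\lambda\le\lambda_m+o_P(1)$, and all features are selected with probability tending to one.

**Part (b).** Fix $a\in(0,\lambda_{m-1})$. We construct a prior $G'$ with mass at least $a$ at zero and the same first $2m-1$ moments as $G$.

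The law $G$ has at least $m$ support points. Otherwise interpolation would give $\lambda_{m-1}=G(\{0\})\le\lambda_m$, contradicting (10). Define $\mathcal L(h)=\int h\,dG-a\,h(0)$. Every nonzero polynomial $c$ of degree at most $m-1$ satisfies
$$
\mathcal L(c^2)\ge(1-a/\lambda_{m-1})\int c^2\,dG>0 .
$$
So $\langle c,c'\rangle=\mathcal L(cc')$ is an inner product on these polynomials.

Define a self-adjoint operator $\mathcal J$ on them by $\langle\mathcal Jc,c'\rangle=\mathcal L(\theta cc')$. Then $\mathcal J^r1=\theta^r$ for $r\le m-1$, and consequently $\langle\mathcal J^r1,1\rangle=\mathcal L(\theta^r)$ for $r\le2m-1$. Let $G'$ be $a\delta_0$ plus the spectral measure of $\mathcal J$ at the vector $1$. This is a finitely supported probability measure with the required properties.

Next we show that $G$ and $G'$ cannot be distinguished. The statistic $Z$ is equivalent to an observation from $N(z\theta,\Psi)$, where $\Psi\succeq K^{-2}I$ is the correlation matrix of $\Omega$. Such an observation can be simulated from $N(w\theta,I)$ with $w=Kz$. It therefore suffices to compare $p$ independent draws from the one-dimensional mixture densities $g$ and $g'$ of $N(w\theta,1)$.

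Translate both priors by their common mean, and let $\Delta_r$ be the difference of their centred moments. By Jensen's inequality, $g/\phi\ge e^{-w^2\operatorname{Var}(\theta)/2}$, where $\phi$ is the standard normal density. The Hermite expansion then gives
$$
\chi^2(g'\,\|\,g)\le e^{w^2\operatorname{Var}(\theta)/2}\sum_{r\ge2m}\frac{w^{2r}\Delta_r^2}{r!}=O(z^{4m}),
$$
since both priors have bounded support. By assumption $pz^{4m}\to0$. So the total variation distance between the two laws of the data tends to zero.

Write $\mathbb P'$ for the law under $G'$. Setting one $\theta_j$ to zero changes the law of the data by $O(z)$ in total variation. Therefore
$$
\mathbb P'(j\in\mathcal S,\ \theta_j=0)\ge a\{\mathbb P'(j\in\mathcal S)-O(z)\}.
$$
Averaging the FDR guarantee over $G'$ gives
$$
\alpha\ge\frac{\mathbb E'|\mathcal S\cap\mathcal H_0|}p\ge a\,\frac{\mathbb E'|\mathcal S|}p-o(1)=a\,\frac{\mathbb E|\mathcal S|}p-o(1).
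$$
Let $p\to\infty$ and then $a\uparrow\lambda_{m-1}$. ∎

### B.3 Proof of Theorem A.1

Put $v=1+\beta^\top\Sigma\beta\le1+B^2K^2$, and take $C=\max\{K\sqrt{1+B^2K^2},\,4BK\}$.

**Part (a).** Define $Z=\mathbf X^\top\mathbf Y/\|\mathbf Y\|$, and define $\tilde Z$ likewise using the sampler of Appendix B.1. The conditional law of $\tilde Z$ given the data is the same function of $Z$ as before. Given $(\mathbf Y,\beta)$,
$$
Z\sim N\big(\|\mathbf Y\|\Sigma\beta/v,\ \Sigma-\Sigma\beta\beta^\top\Sigma/v\big).
$$
This density is at most $\sqrt v$ times the Gaussian density with the same mean and covariance $\Sigma$. The latter is the experiment of Appendix B.1, with $z$ replaced by
$$
z'=\frac{\|\mathbf Y\|}{v\sqrt p}=(1+o_P(1))\frac z{\sqrt v}.
$$
Construct $W$ as in Appendix B.1, using the observable $n/(\|\mathbf Y\|\sqrt p)=(1+o_P(1))z'$ in place of $z$. The estimates of $N_\pm$ hold in that experiment, and they transfer because the density ratio is bounded. Lemma 3 applies.

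**Part (b).** Assume $t<\infty$ and condition on $\beta$. Let $\Delta_j$ be the log-likelihood of $\mathbf Y$ given $\mathbf X$, minus its value after $\mathrm{swap}_j$. Identity (5) and Lemma 2 hold, with the same proofs, when the likelihood ratio is replaced by $e^{-\Delta_j}$.

Given $(\mathbf X,\tilde{\mathbf X})$, we have $\Delta_j\sim N(u_j^2/2,u_j^2)$ with $u_j=|\beta_j|\,\|\mathbf X_j-\tilde{\mathbf X}_j\|$. Each of the two columns has norm at most $2\sqrt{n\Sigma_{jj}}$, except with probability $e^{-n/2}=o(1/p)$. Outside these events $u_j\le4BKz$. With $c$ as in the proof of Theorem 2(b), put $\Delta=8B^2K^2z^2+4BKzc$. Then
$$
\Delta\to4BKt,\qquad\mathbb P(\Delta_j>\Delta)=o(1/H).
$$
If $M\le p$, a union bound over runs and Lemma 2 finish the proof as before. If $M>p$, use $e_j\le p$ and $\sum_j\mathbb E[e_je^{-\Delta_j}]\le p$ to obtain $\sum_j\mathbb Ee_j^{\rm avg}\le p\{e^\Delta+o(1)\}$. By (2), $\mathbb P(\mathcal S\ne\varnothing)\le\alpha e^\Delta+o(1)$.

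**Part (c).** For null $j$, the variable $(\Omega X)_j$ is symmetric given $(X_{-j},Y)$, so Theorem 3 applies. In the linear model,
$$
\eta_j=\tfrac2\pi\arcsin(\theta_j/\sqrt{pv}).
$$
The factor $\operatorname{sign}(Y)$ cancels in $U_1U_1^\top$, so (B.1) gives $A\preceq K^2I$. The proof of Theorem 4(a) now applies with $b=2/(\pi\sqrt{pv})$. ∎
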